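\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{times}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\renewcommand{\epsilon}{\varepsilon}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\mainresult}[2]{\par\medskip\noindent\underline{Main Result #1:} {\itshape #2}\par\medskip}
\def\ZO{\{0,1\}}
\def\QIC{\mathrm{QIC}}
\def\CIC{\mathrm{CIC}}
\def\HIC{\mathrm{HIC}}
\def\DISJ{\mathrm{DISJ}}
\def\IP{\mathrm{IP}}
\def\OR{\mathrm{OR}}
\def\Adv{\mathrm{Adv}}

\begin{document}

\title{The Cost of Error in Interactive Quantum Protocols:\\ One Law for All Boolean Functions}
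\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the quantum information complexity (QIC) of Boolean functions, total or partial, for two-party protocols with prior entanglement and no bound on the number of rounds. We show that its dependence on the error is the same for every function. For all $\epsilon\in[0,1/2]$, the prior-free complexity satisfies
\[
\Big|\,\QIC(f,\epsilon)-\big(1-2\sqrt{\epsilon(1-\epsilon)}\big)\,\QIC(f,0)\,\Big|\le 3 .
\]
One input distribution attains this value, within the same constant, at every level of average error. In particular, $\QIC(f,0)=O(\QIC(f,1/3)+1)$; the classical analogue of this bound fails for partial functions. The proof also shows that the distributional QIC of a Boolean function is continuous at zero error, a question raised by Lauri\`ere and Touchette.

We then determine how QIC composes. For two non-constant Boolean functions on separate inputs, and up to absolute additive constants, the zero-error complexity of their XOR is the sum of their complexities, and that of their AND is the square root of the sum of the squares. It follows that the QIC of Disjointness on $n$ bits is $(1-2\sqrt{\epsilon(1-\epsilon)})\,C\sqrt n\pm O(1)$ for an absolute constant $C>0$. These results rest on a Cancellation Lemma, by which a protocol may borrow any input-dependent vector in a separate branch of a superposition, at no cost, provided that it returns the vector.
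\end{abstract}

\tableofcontents

\section{Introduction}

\paragraph{Background.}
Quantum information complexity was defined by Touchette~\cite{Tou15}, who proved that it gives the communication needed per instance when many independent instances of a two-party problem are solved together. It depends on a function $f$ and on the allowed error $\epsilon$. Two basic questions about such a measure are how it varies with $\epsilon$, and how it behaves when functions are combined.

Lauri\`ere and Touchette~\cite{LT17} showed that quantum information cost is the sum of what the players learn and what they forget. Their Information Flow Lemma gives lower bounds that do not depend on the number of rounds. To apply it, they run a protocol, write the answer in a phase, and run the protocol backward. This determines the zero-error complexity of Inner Product, and that of a random function to first order.

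Their argument needs the protocol to be exact. If it errs, the backward run passes through states that the forward run never reached. A small change of state can have a large effect on the cost, because the same information may be forgotten and sent again in every round. They therefore asked whether QIC is continuous at $\epsilon=0$, as classical information complexity is~\cite{BGPW13}. Continuity for each fixed function would still leave the larger question open: what does zero-error complexity say about error $1/3$, uniformly in the input length?

\paragraph{Our contributions.}
We show that the zero-error complexity determines the complexity at every error, up to an additive constant. Throughout, functions may be partial, Bob produces the output, the players share entanglement, and the number of rounds is unrestricted. We write $\QIC(f,\epsilon)$ for the prior-free complexity with worst-case error $\epsilon$, and $\QIC(f,\mu,\epsilon)$ for the complexity with average error $\epsilon$ under $\mu$. Let
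\[
\kappa(\epsilon)=1-2\sqrt{\epsilon(1-\epsilon)} .
\]
Our first result is the following (see Theorem~\ref{thm:error}).

\mainresult{1}{For every Boolean function $f$ there is a distribution $\mu^*$ such that, for all $\epsilon\in[0,1/2]$,
\[
\kappa(\epsilon)\,\QIC(f,0)-3\ \le\ \QIC(f,\mu^*,\epsilon)\ \le\ \QIC(f,\epsilon)\ \le\ \kappa(\epsilon)\,\QIC(f,0)+1 .
\]}

By Touchette's theorem, this also describes the trade-off between error and amortized quantum communication under $\mu^*$. It gives $\QIC(f,0)\le 18\,(\QIC(f,1/3)+3)$, so every lower bound on the information cost of exact protocols becomes a lower bound for bounded-error protocols. Classically, a partial function can have information complexity $O(1)$ at error $1/3$ and $\Omega(n)$ at error $0$ (Appendix~\ref{app:classical}).

The proof has three further consequences. For Boolean $f$ and every $\mu$, the quantity $\QIC(f,\mu,\epsilon)$ is continuous at $\epsilon=0$. The zero-error and bounded-error prior-free complexities are equivalent, up to a constant factor and an additive constant, for functions with any finite range. Finally, the factor of two between QIC and classical input information cost in Ref.~\cite{LT17} is attained, up to an additive constant, by the prior-free complexities of every Boolean function.

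We next consider composition. The natural quantity here is the \emph{phase cost} $\Phi(f)$, which is half the information needed to apply the phase $(-1)^{f(x,y)}$ and leave no other trace. It lies between $\QIC(f,0)-1$ and $\QIC(f,0)$. It obeys the following rules (see Proposition~\ref{prop:xor} and Corollary~\ref{cor:and}).

\mainresult{2}{For all non-constant Boolean functions $f$ and $g$ on separate inputs,
\[
\Phi(f\oplus g)=\Phi(f)+\Phi(g),\qquad
\Big|\Phi(f\wedge g)-\sqrt{\Phi(f)^2+\Phi(g)^2}\Big|\le 8 .
\]}

Together with Main Result 1, this gives an XOR lemma with the exact rate: the XOR of $N$ copies of $f$ has complexity $\kappa(\epsilon)N\Phi(f)\pm3$. For a general total outer function, Theorem~\ref{thm:comp} gives a lower bound by spectral sensitivity and an upper bound by the adversary bound, with losses that depend on its number of variables. Iterating the rule for AND gives our last result (see Theorem~\ref{thm:disj}).

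\mainresult{3}{There is a constant $C>0$ such that $|\QIC(\DISJ_n,\epsilon)-\kappa(\epsilon)\,C\sqrt n\,|\le31$ for all $n\ge1$ and all $\epsilon\in[0,1/2]$.}

This includes $\epsilon=0$, although exact protocols for Disjointness must exchange $\Omega(n)$ qubits~\cite{BdW01}. We do not determine the value of $C$.

\paragraph{Earlier work and techniques.}
Braverman et al.~\cite{BGKMT15} related the distributional and prior-free versions of QIC by a minimax argument that loses a factor in both the error and the cost. Main Result 1 reduces this loss, for Boolean functions, to an additive constant. Ben-David and Blais~\cite{BB20} found distributions that are hard at all error levels for quantum communication, up to polylogarithmic factors. We know of no earlier bound on $\QIC(f,0)$ in terms of $\QIC(f,1/3)$ alone.

For Disjointness with bounded error, the order $\sqrt n$ was known for communication~\cite{Raz03,AA05} and for information~\cite{BGKMT15}. Yao and Zhou~\cite{YZ26} recently gave a direct proof of the communication lower bound, with the optimal dependence on the number of rounds. Ben-David et al.~\cite{BBGK18} studied OR composition for QIC with logarithmic losses. In the classical setting, the dependence on the error is studied in Ref.~\cite{DFHL18}, and XOR lemmas for information complexity are proved in Refs.~\cite{SY25,She26}.

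Several of our ideas come from quantum query complexity. The factor $\kappa(\epsilon)$ and the two composition rules are familiar from the adversary method~\cite{Amb02,HLS07,Rei09}. Belovs and Yolcu~\cite{BY23} introduced the device of reusing a small catalyst on many slices of a state, and the purifiers of Refs.~\cite{BJY23,BJ25} use catalysts to reduce error without logarithmic factors. We adopt that device.

Two things change for communication. Input-independent operations are no longer free when they act on both players' registers. Also, an approximate catalyst gives no control on the information cost, for the reason explained above. We therefore work only with exact conversions, for which we prove a cancellation rule. We then construct a catalyst in whose presence Bob can read $f(x,y)$ with certainty after receiving a single qubit. Restoring this catalyst costs at most $2\sqrt{\epsilon(1-\epsilon)}\,\Phi(f)$. The zero-error complexity thus appears on both sides of an inequality, and solving it gives the factor $\kappa(\epsilon)$.

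\paragraph{Outline of the paper.}
Section~\ref{sec:prelim} fixes the model. We prove the Cancellation Lemma in Section~\ref{sec:cancel} and use it to remove errors in Section~\ref{sec:exact}. Section~\ref{sec:error} contains Main Result 1 and its consequences. Composition is treated in Section~\ref{sec:comp}, and particular functions in Section~\ref{sec:examples}.

\section{Preliminaries: Protocols, Information and Conversions}
\label{sec:prelim}

Logarithms are in base $2$, $H$ is the von Neumann entropy, and $h$ is the binary entropy. We use the standard properties of conditional mutual information. It is nonnegative, is invariant under local isometries, and satisfies the chain rule. Conditioning on a classical register is averaging. If $C$ is classical then $I(C;R|B)\le H(C)$. For a pure state on $ABCR$ we have $I(C;R|B)=I(C;R|A)$. The chain rule and nonnegativity give
\begin{equation}\label{eq:move}
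I(C;R|BE)\le I(C;REF|B).
\end{equation}

\paragraph{Quantum Communication Model.}
The legal inputs $z=(x,y)$ form a finite nonempty set $Z\subseteq\mathcal X\times\mathcal Y$, and all input distributions are supported on $Z$. Alice holds $x$ in register $X$, and Bob holds $y$ in register $Y$. They start from a fixed shared pure state, apply local isometries, and exchange finitely many messages. All registers have finite dimension. Bob obtains the answer by measuring an output register. We may assume that protocols are \emph{safe}, meaning that $X$ and $Y$ are used only as controls, since this never increases the information cost~\cite[Proposition 9]{LT17}.

\paragraph{Quantum Information Cost.}
For a distribution $\mu$, run the protocol on $\sum_z\sqrt{\mu(z)}\ket z^R\ket x^X\ket y^Y$, where neither player holds $R$. While a message $C$ is in transit, let $A$ and $B$ be the remaining work registers of Alice and Bob. The \emph{cost} of the message is
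\begin{equation}\label{eq:cost}
I(C;R|YB)=I(C;R|XA),
\end{equation}
whichever way it travels. The sum of these costs is $\QIC(\Pi,\mu)$. This is the normalization of Ref.~\cite{LT17}, in which a qubit costs at most $2$. The quantity in Ref.~\cite{Tou15} is half of it.

\begin{definition}
$\QIC(f,\mu,\epsilon)$ is the infimum of $\QIC(\Pi,\mu)$ over protocols that compute $f$ with average error at most $\epsilon$ under $\mu$. $\QIC(f,\epsilon)$ is the infimum of $\max_\mu\QIC(\Pi,\mu)$ over protocols with error at most $\epsilon$ on every $z\in Z$. A protocol is \emph{exact} if its error is zero on every $z\in Z$.
\end{definition}

\paragraph{Families and Conversions.}
A \emph{family} $\psi=(\psi_z)_{z\in Z}$ is a list of vectors, not necessarily normalized, in a space $A\otimes B$ shared between the players. A function $Z\to\mathbb C$ is a family on trivial registers. The main examples are the constant $1$ and, for Boolean $f$, the sign
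\[
s_f=\big((-1)^{f(z)}\big)_{z\in Z}.
\]
Products and tensor products of families are taken input by input. For a measure $\mu:Z\to[0,\infty)$, the \emph{weight} of $\psi$ is $|\psi|_\mu=\sum_z\mu(z)\|\psi_z\|^2$. This is the squared norm of the global vector
\[
\sum_z\sqrt{\mu(z)}\,\ket z^R\ket x^X\ket y^Y\psi_z .
\]
An entropic quantity of an unnormalized vector means its value on the normalized vector, multiplied by the squared norm. For the zero vector it is $0$.

\begin{definition}\label{def:conv}
A \emph{conversion} from $\psi$ to $\varphi$ is a finite sequence of steps that maps $\psi_z$ to $\varphi_z$, phase included, for every $z\in Z$. In one step, a player applies a local unitary controlled on his or her input, adds or removes a register that is in state $\ket0$ on all inputs, or sends a register. The cost $\QIC(\Pi,\mu)$ of a conversion $\Pi$ is the sum of~\eqref{eq:cost} over its messages. We let $D_\mu(\psi,\varphi)$ be the infimum of this cost over all conversions from $\psi$ to $\varphi$.
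\end{definition}

Fixed local isometries are free, so we identify families that differ by one. In particular, any finite number of families may be taken to lie in the same space.

A conversion exists whenever $\|\psi_z\|=\|\varphi_z\|$ for all $z$. Indeed, Alice can send her registers and a copy of $x$, Bob can apply a unitary depending on $z$ and return them, and Alice can erase the copy. We use $D_\mu(\psi,\varphi)$ only for such pairs, so it is always finite. Conversions can be concatenated, and by~\eqref{eq:cost} they can be reversed at the same cost. Hence $D_\mu$ is symmetric and satisfies the triangle inequality. For a constant $a\ge0$ we have $D_\mu(a\psi,a\varphi)=D_{a^2\mu}(\psi,\varphi)=a^2D_\mu(\psi,\varphi)$.

A fixed unit vector $\theta$ can be created from $1$ at cost $0$: Alice prepares it and sends Bob his part, which is uncorrelated with $RY$. A protocol is therefore the same as a conversion from $1$ to its family of final states.

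\section{Cancellation Lemma}
\label{sec:cancel}

This section develops the rules by which we combine conversions. The first three are versions, for unnormalized families, of the subadditivity, mixing and concavity properties of Refs.~\cite{Tou15,BGKMT15}.

\subsection{Rules for Conversions}

\begin{lemma}[Spectators]\label{lem:spec}
Let $\Pi$ convert $\psi$ to $\varphi$. Suppose that the players have further inputs $z'=(x',y')$, that $(z,z')$ has measure $\nu$, and that they hold further registers in state $e_{z,z'}$. Then $\Pi$ converts $\psi\otimes e$ to $\varphi\otimes e$ at cost at most $\QIC(\Pi,\mu)$, where
\[
\mu(z)=\sum_{z'}\nu(z,z')\,\|e_{z,z'}\|^2 .
\]
\end{lemma}

\begin{proof}
Let $R',X',Y'$ be the registers for $z'$, and let $E_A,E_B$ hold $e$. By~\eqref{eq:move}, the cost of a message is
\[
I(C;RR'|YY'BE_B)\le I(C;RR'X'Y'E_AE_B|YB).
\]
The global vector is obtained from that of $\Pi$ under $\mu$ by the isometry
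\[
\ket z^R\mapsto\mu(z)^{-1/2}\sum_{z'}\sqrt{\nu(z,z')}\,\ket z^R\ket{z'}^{R'}\ket{x'}^{X'}\ket{y'}^{Y'}e_{z,z'},
\]
defined on the support of $\mu$. So the right-hand side is the cost of the same message under $\mu$.
\end{proof}

In particular, $\psi$ and $\psi\otimes\theta$ can be converted to each other at cost $0$ when $\theta$ is a fixed unit vector.

The \emph{flagged sum} of families $\psi^0,\dots,\psi^{N-1}$ is
\[
\psi^0\boxplus\dots\boxplus\psi^{N-1}=\sum_j\ket{jj}\otimes\psi^j ,
\]
where each player holds one copy of the \emph{flag} $j$. This operation is associative and commutative up to local isometries. We write $\psi^{\boxplus N}$ for the sum of $N$ copies of $\psi$.

\begin{lemma}[Sums]\label{lem:sum}
If $\Pi_j$ converts $\psi^j$ to $\varphi^j$ for each $j$, then there is a conversion between the two flagged sums whose cost is $\sum_j\QIC(\Pi_j,\mu)$ for every $\mu$.
\end{lemma}

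\begin{proof}
Run the $\Pi_j$ in turn, controlling each operation of $\Pi_j$ on the local flag being $j$. To send a register, the sender applies a controlled swap into a blank register and sends that, and the receiver applies a controlled swap out of it. Alice's flag is traced out in $I(C;R|YB)$, so Bob's flag is classical there. The cost is thus the sum of the costs in the branches. In an idle branch the message is $\ket0$ and costs nothing.
\end{proof}

\begin{lemma}[Concavity and minimax]\label{lem:minimax}
For every conversion, $\QIC(\Pi,\mu_1+\mu_2)\ge\QIC(\Pi,\mu_1)+\QIC(\Pi,\mu_2)$. Hence the cost is concave and nondecreasing in the measure. Moreover, if $\mathcal T$ is the class of exact protocols for $f$, or the class of conversions from $1$ to $s_f$, then
\[
\inf_{\Pi\in\mathcal T}\max_\mu\QIC(\Pi,\mu)=\max_\mu\inf_{\Pi\in\mathcal T}\QIC(\Pi,\mu),
\]
where $\mu$ ranges over distributions.
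\end{lemma}

\begin{proof}
Let $\mu=\mu_1+\mu_2$, and run $\Pi$ under $\mu$ with the spectator $e=\sqrt{\mu_1/\mu}\boxplus\sqrt{\mu_2/\mu}$, taken to be $0$ outside the support of $\mu$. Since Bob's flag is classical, the cost is $\QIC(\Pi,\mu_1)+\QIC(\Pi,\mu_2)$. By Lemma~\ref{lem:spec}, it is at most $\QIC(\Pi,\mu)$.

Two members of $\mathcal T$ can be run on the two branches of the fixed state $\sqrt p\boxplus\sqrt{1-p}$; in the second class, this state is removed again at the end. By Lemma~\ref{lem:sum}, the functions $\QIC(\Pi,\cdot)$ with $\Pi\in\mathcal T$ therefore form a convex set. They are continuous and concave on the compact simplex of distributions, so Sion's minimax theorem~\cite{Sio58} applies. The maximum on the right is attained because an infimum of continuous functions is upper semicontinuous.
\end{proof}

The next lemma identifies two kinds of joint operations whose cost does not depend on the size of the registers.

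\begin{lemma}\label{lem:cheap}
\begin{enumerate}
\item[(a)] If $\psi$ and $\varphi$ have weights $a$ and $b$, then sending Alice's flag of $\psi\boxplus\varphi$ to Bob, or sending it back, costs at most $(a+b)\,h\big(\frac b{a+b}\big)$.
\item[(b)] If $\ip{\psi_z}{\psi_{z'}}=\ip{\varphi_z}{\varphi_{z'}}$ for all $z,z'\in Z$, and the $\psi_z$ span a space of dimension at most $r$, then $D_\mu(\psi,\varphi)\le2|\psi|_\mu\log r$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Bob's flag is traced out in $I(C;R|XA)$. So $C$ is classical there, and the cost is at most $H(C)$.

(b) Some fixed unitary on $AB$ maps each $\psi_z$ to $\varphi_z$. Either player can apply it, after receiving the other's register and before returning it. Put $G=RXY$. By~\eqref{eq:move} and purity, sending $A$ costs at most $I(A;G|B)=I(A;G)$, and sending $B$ costs at most $I(B;G)$. Both before and after the unitary,
\[
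I(A;G)+I(B;G)=2H(AB)\le2|\psi|_\mu\log r .
\]
The costs of the two options thus sum to at most $4|\psi|_\mu\log r$. Take the cheaper one.
\end{proof}

\subsection{Catalysts are Free}

We call the family $v$ in the next lemma a \emph{catalyst}. It may depend arbitrarily on both inputs and may be very expensive to prepare. The proof adapts the slicing argument of Ref.~\cite{BY23}. A few slices are spent on preparing the catalyst exactly, so no continuity estimate is needed.

\begin{lemma}[Cancellation Lemma]\label{lem:cancel}
Suppose that $\|\psi_z\|=\|\varphi_z\|$ for all $z$. For every family $v$ and every measure $\mu$,
\[
D_\mu(\psi\boxplus v,\varphi\boxplus v)=D_\mu(\psi,\varphi).
\]
\end{lemma}

\begin{proof}
The inequality $\le$ follows from Lemma~\ref{lem:sum}. For the converse, we may assume that $v_z=0$ whenever $\psi_z=0$. Indeed, multiplying both families by the indicator of $\psi_z\ne0$ does not increase the left-hand side, by Lemmas~\ref{lem:spec} and~\ref{lem:minimax}.

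Choose an integer $m\ge1$ with $\|v_z\|^2\le m\|\psi_z\|^2$ for all $z$. Define the scalar family $u_z=(m\|\psi_z\|^2-\|v_z\|^2)^{1/2}$. The families $\psi^{\boxplus m}$, $v\boxplus u$ and $\varphi^{\boxplus m}$ have the same norms, so
\[
K=D_\mu(\psi^{\boxplus m},v\boxplus u)+D_\mu(v\boxplus u,\varphi^{\boxplus m})
\]
is finite. For $T\ge1$, consider the conversions
\[
\psi^{\boxplus(T+m)}\ \longrightarrow\ \psi^{\boxplus T}\boxplus v\boxplus u\ \longrightarrow\ \varphi^{\boxplus T}\boxplus v\boxplus u\ \longrightarrow\ \varphi^{\boxplus(T+m)} .
\]
The middle arrow converts $\psi\boxplus v$ to $\varphi\boxplus v$ a total of $T$ times, with the same summand $v$ each time.

We have $\psi^{\boxplus N}=\sqrt N\,\theta_N\otimes\psi$, where $\theta_N$ is a fixed maximally entangled state. Hence $D_\mu(\psi^{\boxplus N},\varphi^{\boxplus N})=N D_\mu(\psi,\varphi)$. Lemma~\ref{lem:sum} and the triangle inequality now give
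\[
(T+m)\,D_\mu(\psi,\varphi)\le K+T\,D_\mu(\psi\boxplus v,\varphi\boxplus v).
\]
Divide by $T$ and let $T\to\infty$.
\end{proof}

\section{Making Protocols Exact}
\label{sec:exact}

In this section $f$ is Boolean. We first name the cost of writing $f$ in a phase, the task used for lower bounds in Refs.~\cite{CvDNT99,LT17}.

\begin{definition}\label{def:phase}
The \emph{phase cost} of $f$ under a measure $\mu$ is $\Phi(f,\mu)=\frac12D_\mu(1,s_f)$. We let $\Phi(f)$ be its maximum over distributions $\mu$.
\end{definition}

By homogeneity, $\Phi(f,\nu)\le\nu(Z)\,\Phi(f)$ for every measure $\nu$. For $\epsilon\in[0,1/2]$ and $w\ge0$, put
\[
c(\epsilon)=2\sqrt{\epsilon(1-\epsilon)},\qquad
\gamma(w)=(1+w)\,h\Big(\frac w{1+w}\Big),\qquad
\eta(\epsilon)=2\gamma\big(c(\epsilon)/2\big).
\]
Thus $\kappa=1-c$. The function $\gamma$ is increasing, so $\eta(\epsilon)\le3h(1/3)<3$. As $\epsilon\to0$ we have $\eta(\epsilon)=O(\sqrt\epsilon\log(1/\epsilon))$.

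\begin{theorem}\label{thm:repair}
Let $\Pi$ compute $f$ with average error at most $\epsilon\le1/2$ under a distribution $\mu$. For every $\delta>0$ there is an exact protocol $\Pi'$ for $f$ with
\[
\QIC(\Pi',\mu)\le\QIC(\Pi,\mu)+c(\epsilon)\,\Phi(f)+\eta(\epsilon)+\delta .
\]
If $\Pi$ has error at most $\epsilon$ on each input in the support of $\mu$, then $\Phi(f)$ can be replaced by $\Phi(f,\mu)$.
\end{theorem}

\begin{proof}
We may assume $\epsilon>0$, since the case $\epsilon=0$ follows by letting $\epsilon\to0$. Write $s=s_f$ and $c=c(\epsilon)$. Let $\psi$ be the final family of $\Pi$, and split it as $\psi=\psi^0+\psi^1$ according to the value $b$ of Bob's output qubit. Give Bob one more qubit. It suffices to show that
\begin{equation}\label{eq:goal}
D_\mu\big(\psi\otimes\ket0,\ \psi\otimes\ket f\big)\le c\,\Phi(f)+\eta(\epsilon),
\end{equation}
where $\ket f$ is the family $(\ket{f(z)})_z$.

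\medskip\noindent\underline{Step 1: the catalyst.}
Let $t=\sqrt{\epsilon/(1-\epsilon)}\le1$. Shrink the correct part of $\psi$ and stretch the wrong part:
\[
\chi_z=t^{1/2}\,\psi_z^{f(z)}+t^{-1/2}\,\psi_z^{1-f(z)} .
\]
If $\epsilon_z$ is the error on input $z$, then $\|\chi_z\|^2=t+(1/t-t)\epsilon_z$. This expression is affine and nondecreasing in $\epsilon_z$, and equals $c$ at $\epsilon_z=\epsilon$. So $|\chi|_\mu\le c$. With $\ket\pm=(\ket0\pm\ket1)/\sqrt2$, the catalyst is
\[
v=\tfrac1{\sqrt2}\,s\chi\otimes\ket- ,\qquad\text{of weight}\quad w=|v|_\mu\le c/2 .
\]

\medskip\noindent\underline{Step 2: reading the answer.}
Put $\ell_0=t^{1/2}$ and $\ell_1=t^{-1/2}$. The part of $(\psi\boxplus s\chi)_z$ with output $b$ is
\[
\big(\ket{00}+\ell_b\ket{11}\big)\otimes\psi_z^b\quad\text{if }f(z)=0,
\qquad
\big(\ket{00}-\ell_b^{-1}\ket{11}\big)\otimes\psi_z^b\quad\text{if }f(z)=1 .
\]
For each $b$, these two vectors on the flags are orthogonal. Let $W$ be the unitary that, controlled on $b$, negates the second vector and fixes its orthogonal complement. It does not depend on $z$, and for every $z\in Z$ it satisfies
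\[
W(\psi\boxplus s\chi)=s\psi\boxplus\chi .
\]
Now start from
\[
(\psi\otimes\ket0)\boxplus v=\tfrac1{\sqrt2}(\psi\boxplus0)\otimes\ket+\ +\ \tfrac1{\sqrt2}(\psi\boxplus s\chi)\otimes\ket- .
\]
Alice sends her flag. Bob applies $W$ controlled on his extra qubit being $\ket-$, and returns the flag. Since $(\ket++s\ket-)/\sqrt2=\ket f$, the result is
\[
(\psi\otimes\ket f)\boxplus sv .
\]
The branches have weights $1$ and $w$ during both messages. By Lemma~\ref{lem:cheap}(a), this step costs at most $2\gamma(w)\le\eta(\epsilon)$.

\medskip\noindent\underline{Step 3: restoring the catalyst.}
Let $\nu(z)=\mu(z)\|v_z\|^2$, a measure of total mass $w$. Convert $s$ to $1$ with $v$ as a spectator. By Lemma~\ref{lem:spec},
\[
D_\mu(sv,v)\le D_\nu(s,1)=2\Phi(f,\nu)\le2w\,\Phi(f)\le c\,\Phi(f).
\]
Hence $D_\mu\big((\psi\otimes\ket0)\boxplus v,(\psi\otimes\ket f)\boxplus v\big)\le\eta(\epsilon)+c\,\Phi(f)$. The Cancellation Lemma gives~\eqref{eq:goal}.

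If $\epsilon_z\le\epsilon$ on the support of $\mu$, then $\nu\le(c/2)\mu$ pointwise. Monotonicity then gives $2\Phi(f,\nu)\le c\,\Phi(f,\mu)$.
\end{proof}

\section{The Cost of Error}
\label{sec:error}

\subsection{One Law for All Boolean Functions}

We first show that the factor $\kappa(\epsilon)$ can always be achieved.

\begin{proposition}\label{prop:upper}
For every Boolean $f$ and every $\epsilon\in[0,1/2]$, we have $\QIC(f,\epsilon)\le\kappa(\epsilon)\Phi(f)+1$.
\end{proposition}

\begin{proof}
Let $\delta>0$. By Lemma~\ref{lem:minimax}, some conversion from $1$ to $s_f$ costs at most $2\Phi(f)+\delta$ under every distribution. Put $p=\kappa(\epsilon)/2$. The players start from $\sqrt{1-p}\boxplus\sqrt p$ and run this conversion on the second branch, at cost at most $p(2\Phi(f)+\delta)$. Alice then sends her flag, at cost at most $1$. Bob now holds
\[
\sqrt{1-p}\,\ket{00}+(-1)^{f(z)}\sqrt p\,\ket{11},
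\]
and measures it in the basis $(\ket{00}\pm\ket{11})/\sqrt2$. On every input, his error is
\[
\tfrac12-\sqrt{p(1-p)}=\tfrac12-\tfrac12\sqrt{1-c(\epsilon)^2}=\epsilon .\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:error}
Let $f$ be Boolean. Then $\Phi(f)\le\QIC(f,0)\le\Phi(f)+1$. For every distribution $\mu$ and every $\epsilon\in[0,1/2]$,
\begin{equation}\label{eq:anyprior}
\QIC(f,\mu,\epsilon)\ge\QIC(f,\mu,0)-c(\epsilon)\,\Phi(f)-\eta(\epsilon).
\end{equation}
Moreover, there is a distribution $\mu^*$ such that, for all $\epsilon\in[0,1/2]$,
\begin{equation}\label{eq:law}
\kappa(\epsilon)\QIC(f,0)-\eta(\epsilon)\le\QIC(f,\mu^*,\epsilon)\le\QIC(f,\epsilon)\le\kappa(\epsilon)\Phi(f)+1 .
\end{equation}
In particular, $\QIC(f,\epsilon)$ is within $3$ of both $\kappa(\epsilon)\QIC(f,0)$ and $\kappa(\epsilon)\Phi(f)$.
\end{theorem}

\begin{proof}
Inequality~\eqref{eq:anyprior} follows from Theorem~\ref{thm:repair}. The case $\epsilon=0$ of that theorem shows that $\QIC(f,\mu,0)$ is also the infimum over exact protocols, which must be correct outside the support of $\mu$ as well. By Lemma~\ref{lem:minimax}, there is therefore a distribution $\mu^*$ with $\QIC(f,\mu^*,0)=\QIC(f,0)$.

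Let $\Pi$ be exact, with final family $\psi$. A phase gate on Bob's output turns $\psi$ into $s_f\psi$. Reversing $\Pi$, with $s_f$ as a spectator, then gives $s_f$. So $D_\mu(1,s_f)\le2\,\QIC(\Pi,\mu)$. It follows that $\Phi(f,\mu)\le\QIC(f,\mu,0)$ and $\Phi(f)\le\QIC(f,0)$.

Substituting this bound in~\eqref{eq:anyprior} at $\mu^*$ gives the first inequality of~\eqref{eq:law}. The second holds by definition. The third is Proposition~\ref{prop:upper}, whose case $\epsilon=0$ reads $\QIC(f,0)\le\Phi(f)+1$.
\end{proof}

\begin{remark}
The same law holds under every distribution $\mu$ if the error must be at most $\epsilon$ on each input. The least cost under $\mu$ then lies between $\kappa(\epsilon)\QIC(f,\mu,0)-\eta(\epsilon)$ and $\kappa(\epsilon)\QIC(f,\mu,0)+1$. The lower bound is the last sentence of Theorem~\ref{thm:repair}. For the upper bound, use a conversion that is nearly optimal for $\mu$ in Proposition~\ref{prop:upper}.
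\end{remark}

\subsection{Continuity, Larger Ranges and Forgetting}

\begin{corollary}\label{cor:cont}
For every Boolean $f$, every distribution $\mu$ and every $\epsilon\in[0,1/2]$,
\[
0\le\QIC(f,\mu,0)-\QIC(f,\mu,\epsilon)\le c(\epsilon)\log|\mathcal X|+\eta(\epsilon).
\]
In particular, $\QIC(f,\mu,\epsilon)$ is continuous at $\epsilon=0$.
\end{corollary}

\begin{proof}
Alice can send a copy of $x$, so $\Phi(f)\le\QIC(f,0)\le\log|\mathcal X|$. Apply~\eqref{eq:anyprior}.
\end{proof}

\begin{corollary}\label{cor:range}
For every $f:Z\to\ZO^m$ and every $\epsilon<1/2$,
\[
\QIC(f,0)\le\frac{2\,(\QIC(f,\epsilon)+3)}{\kappa(\epsilon)} .
\]
\end{corollary}

\begin{proof}
We use the Fourier sampling step of Ref.~\cite{CvDNT99}. Give Bob a further input $r\in\ZO^m$, and let $g(x,(y,r))=r\cdot f(x,y)\bmod2$. By Lemma~\ref{lem:spec}, $\QIC(g,\epsilon)\le\QIC(f,\epsilon)$. Theorem~\ref{thm:error} then gives $\kappa(\epsilon)\Phi(g)\le\QIC(f,\epsilon)+3$.

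Take a conversion from $1$ to $s_g$ that costs at most $2\Phi(g)+\delta$ under every distribution. To compute $f$, Bob prepares $2^{-m/2}\sum_r\ket r^{Y'}\ket r^{R'}$ and keeps both registers. The players run the conversion with $Y'$ as the further input. A message costs $I(C;R|R'YY'B)\le I(C;RR'|YY'B)$, and the latter is its cost in the conversion when $r$ is uniform and independent of $z$. Bob ends with $2^{-m/2}\sum_r(-1)^{r\cdot f(z)}\ket r\ket r$. These states are orthogonal for distinct values of $f(z)$, so $\QIC(f,0)\le2\Phi(g)$.
\end{proof}

The classical input information cost $\CIC(\Pi,\mu)$ of a safe protocol~\cite{KLLGR16} charges $I(C;X|YB)$ for a message to Bob and $I(C;Y|XA)$ for a message to Alice. It counts what the players learn. The Holevo information cost $\HIC(\Pi,\mu)$ is $I(X;B|Y)+I(Y;A|X)$ at the end of the protocol, and counts what they retain. By~\cite[Main Result 1]{LT17},
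\begin{equation}\label{eq:LT}
\QIC(\Pi,\mu)=2\,\CIC(\Pi,\mu)-\HIC(\Pi,\mu).
\end{equation}
Define $\CIC(f,\epsilon)$ in the same way as $\QIC(f,\epsilon)$, over safe protocols.

\begin{corollary}\label{cor:forget}
For every Boolean $f$ and every $\epsilon\in[0,1/2]$,
\[
\QIC(f,\epsilon)\le2\,\CIC(f,\epsilon)\le\QIC(f,\epsilon)+5 .
\]
If a safe protocol $\Pi$ has error at most $\epsilon$ under $\mu^*$ and $\CIC(\Pi,\mu^*)\le\CIC(f,\epsilon)+\Delta$, then $\HIC(\Pi,\mu^*)\le5+2\Delta$.
\end{corollary}

\begin{proof}
The first inequality follows from~\eqref{eq:LT}. The protocol of Proposition~\ref{prop:upper} leaves Alice with no work register and Bob with a state in a fixed two-dimensional space. Its $\HIC$ is thus at most $1$, and $2\,\CIC(f,\epsilon)\le\kappa(\epsilon)\Phi(f)+2$. Combine this with $\QIC(f,\mu^*,\epsilon)\ge\kappa(\epsilon)\Phi(f)-3$ and~\eqref{eq:LT}.
\end{proof}

So, under $\mu^*$, a protocol that learns within a constant of the least possible amount must forget all but a constant number of the bits that it learns.

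\section{Composition: XOR, AND and General Outer Functions}
\label{sec:comp}

Let $g_i:Z_i\to\ZO$ for $1\le i\le k$, and let $F:\ZO^k\to\ZO$. We study $f=F(g_1,\dots,g_k)$ on $Z=Z_1\times\dots\times Z_k$. The registers split as $R=R_1\cdots R_k$, and likewise for $X$ and $Y$. For a distribution $\mu$ on $Z_j$, write
\[
\ket\mu=\sum_{z_j}\sqrt{\mu(z_j)}\,\ket{z_j}^{R_j}\ket{x_j}^{X_j}\ket{y_j}^{Y_j}.
\]

Our lower bounds use the embedding behind the additivity of QIC~\cite{Tou15}. Let $\Pi$ convert $1$ to $s_f$, and run it under a distribution $\nu$. In the \emph{$i$-th view} of this run, only $z_i$ is an input and only $R_i$ is a reference. The registers $X_j,Y_j$ with $j\ne i$ are work registers, Bob holds $R_{<i}$, and Alice holds $R_{>i}$. In this view $\Pi$ is a conversion on $Z_i$, and a message costs $I(C;R_i|R_{<i}YB)$. If $K_i$ is the total cost in the $i$-th view, the chain rule gives
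\begin{equation}\label{eq:views}
\QIC(\Pi,\nu)=\sum_iK_i .
\end{equation}

\subsection{An Exact XOR Lemma}

\begin{proposition}\label{prop:xor}
$\Phi(g_1\oplus\dots\oplus g_k)=\sum_i\Phi(g_i)$. Hence, for all $\epsilon\in[0,1/2]$,
\[
\Big|\QIC(g_1\oplus\dots\oplus g_k,\epsilon)-\kappa(\epsilon)\sum_i\Phi(g_i)\Big|\le3 .
\]
\end{proposition}

\begin{proof}
For the upper bound, apply the $k$ phases in turn and use Lemma~\ref{lem:spec}. For the lower bound, let $\mu^i$ attain $\Phi(g_i)$, and let $\nu$ be the product of the $\mu^i$. In the $i$-th view, $\Pi$ converts the fixed unit vector $\bigotimes_{j\ne i}\ket{\mu^j}$ to $s_{g_i}$ times another fixed unit vector. Fixed vectors are free to create and remove, so $K_i\ge2\Phi(g_i)$. Now use~\eqref{eq:views}. The second claim follows from Theorem~\ref{thm:error}.
\end{proof}

\subsection{Families that Depend on One Bit}

For other outer functions we need correlated inputs. The families in the $i$-th view then depend on $g_i(z_i)$. The next lemma shows that, up to a constant, the cost of converting such families is determined by one inner product.

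\begin{lemma}\label{lem:onebit}
Let $\mu_0$ and $\mu_1$ be distributions on $g^{-1}(0)$ and $g^{-1}(1)$, and let $\bar\mu=(\mu_0+\mu_1)/2$. Let $\psi$ and $\varphi$ be families that take the values $\psi_b$ and $\varphi_b$ on $g^{-1}(b)$, where $\|\psi_b\|=\|\varphi_b\|$ and $\|\psi_0\|^2+\|\psi_1\|^2=1$. Suppose that $\beta=\ip{\psi_0}{\psi_1}-\ip{\varphi_0}{\varphi_1}$ is real and nonnegative. Then $\beta\le1$, and
\[
\big|D_{\mu_0+\mu_1}(\psi,\varphi)-2\beta\,\Phi(g,\bar\mu)\big|\le4 .
\]
\end{lemma}

\begin{proof}
We have $\beta\le2\|\psi_0\|\|\psi_1\|\le1$. Put $a=\sqrt{\beta/2}$ and $D=D_{\mu_0+\mu_1}$. The families $\psi\boxplus as_g$ and $\varphi\boxplus a$ have the same inner products, because $\ip{\psi_0}{\psi_1}-a^2=\ip{\varphi_0}{\varphi_1}+a^2$. Each spans at most two dimensions and has weight $1+\beta\le2$. By Lemma~\ref{lem:cheap}(b),
\[
D(\psi\boxplus as_g,\ \varphi\boxplus a)\le4 .
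\]
By the Cancellation Lemma, their distances to $\varphi\boxplus as_g$ are respectively $D(\psi,\varphi)$ and $D(a,as_g)=4a^2\Phi(g,\bar\mu)=2\beta\,\Phi(g,\bar\mu)$. The triangle inequality concludes the proof.
\end{proof}

Call a distribution \emph{balanced} for $g$ if it gives mass $1/2$ to each value of $g$.

\begin{corollary}\label{cor:balanced}
If $g$ is non-constant, then $\Phi(g,\bar\mu)\ge\Phi(g)-2$ for some balanced distribution $\bar\mu$.
\end{corollary}

\begin{proof}
Let $\mu=(1-w)\mu_0+w\mu_1$ with $0<w<1$. Apply Lemma~\ref{lem:onebit} to the scalars $\psi_0=\varphi_0=\sqrt{1-w}$ and $\psi_1=-\varphi_1=\sqrt w$. Here $D_{\mu_0+\mu_1}(\psi,\varphi)=2\Phi(g,\mu)$, so $\Phi(g,\mu)\le\Phi(g,\bar\mu)+2$. By monotonicity and homogeneity, $\Phi(g,\mu)$ comes arbitrarily close to $\Phi(g)$ for such $\mu$. The maximum over balanced distributions is attained, by upper semicontinuity.
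\end{proof}

\subsection{General Outer Functions}

For $u\in\ZO^k$, let $u^i$ be $u$ with its $i$-th bit flipped. Given costs $p=(p_1,\dots,p_k)\ge0$, define a symmetric matrix $\Gamma$ indexed by $\ZO^k$. Its entry at $(u,u^i)$ is $p_i$ if $F(u)\ne F(u^i)$, and all other entries are $0$. Its largest eigenvalue $\lambda(F;p)$ is a weighted form of spectral sensitivity~\cite{ABKRT21}. The dual adversary bound with costs~\cite{Rei09} is
\[
\Adv(F;p)=\inf\ \max_u\sum_ip_i\|w_{u,i}\|^2 ,
\]
where the infimum is over finite-dimensional real vectors $w_{u,i}$ such that
\begin{equation}\label{eq:dual}
\sum_{i:\,u_i\ne u_i'}\ip{w_{u,i}}{w_{u',i}}=1\qquad\text{whenever }F(u)\ne F(u') .
\end{equation}

\begin{theorem}\label{thm:comp}
Let $g_1,\dots,g_k$ be non-constant, let $p_i=\Phi(g_i)$, and let $f=F(g_1,\dots,g_k)$. Then
\[
\lambda(F;p)-4k\ \le\ \Phi(f)\ \le\ \Adv(F;p_1+k,\dots,p_k+k)+k .
\]
\end{theorem}

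\begin{proof}
\underline{Lower bound.}
For each $i$, take $\bar\mu^i=(\mu^i_0+\mu^i_1)/2$ from Corollary~\ref{cor:balanced}. Let $\alpha$ be a nonnegative unit eigenvector of $\Gamma$ for its largest eigenvalue, and put
\[
\nu=\sum_u\alpha_u^2\ \mu^1_{u_1}\otimes\dots\otimes\mu^k_{u_k}.
\]
The summands have disjoint supports, so the purification of $\nu$ is $\sum_u\alpha_u\bigotimes_j\ket{\mu^j_{u_j}}$.

Let $\Pi$ convert $1$ to $s_f$. In the $i$-th view, with measure $\mu^i_0+\mu^i_1$, it converts $\psi$ to $\varphi$, where on $g_i^{-1}(b)$
\[
\psi_b=\sum_{u:\,u_i=b}\alpha_u\bigotimes_{j\ne i}\ket{\mu^j_{u_j}},
\qquad
\varphi_b=\sum_{u:\,u_i=b}(-1)^{F(u)}\alpha_u\bigotimes_{j\ne i}\ket{\mu^j_{u_j}} .
\]
The vectors $\ket{\mu_0^j}$ and $\ket{\mu_1^j}$ are orthonormal. Hence Lemma~\ref{lem:onebit} applies, with
\[
\beta_i=\sum_{u:\,F(u)\ne F(u^i)}\alpha_u\alpha_{u^i}\in[0,1].
\]
It gives $K_i\ge2\beta_i(p_i-2)-4\ge2\beta_ip_i-8$. Since $\sum_i\beta_ip_i=\alpha^{\mathsf T}\Gamma\alpha=\lambda(F;p)$, equation~\eqref{eq:views} yields $\QIC(\Pi,\nu)\ge2\lambda(F;p)-8k$.

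\medskip\noindent\underline{Upper bound.}
Fix a distribution $\nu$ on $Z$ and vectors satisfying~\eqref{eq:dual}. Write $u(z)=(g_1(z_1),\dots,g_k(z_k))$, $\sigma_i=s_{g_i}$ and $s=s_f$. Let $w_i$ be the family $z\mapsto w_{u(z),i}$, held by Bob. Define
\[
v_i=\tfrac1{\sqrt2}\,(\sigma_iw_i\boxplus sw_i),\qquad m_i=|v_i|_\nu=|w_i|_\nu ,
\]
and compare the two families
\[
\xi=1\boxplus v_1\boxplus\dots\boxplus v_k,\qquad
\zeta=s\boxplus\sigma_1v_1\boxplus\dots\boxplus\sigma_kv_k .
\]
For inputs $z,z'$, put $u=u(z)$, $u'=u(z')$ and $S=s(z)s(z')$. An index $i$ with $u_i=u'_i$ contributes equally to $\ip{\xi_z}{\xi_{z'}}$ and $\ip{\zeta_z}{\zeta_{z'}}$. Any other index contributes $\frac12(S-1)\ip{w_{u,i}}{w_{u',i}}$ to the first, and the negative of this to the second. By~\eqref{eq:dual},
\[
\ip{\xi_z}{\xi_{z'}}-\ip{\zeta_z}{\zeta_{z'}}=(1-S)\Big(1-\sum_{i:\,u_i\ne u_i'}\ip{w_{u,i}}{w_{u',i}}\Big)=0 .
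\]
The family $\xi$ depends only on $u(z)$, so it spans at most $2^k$ dimensions. Lemma~\ref{lem:cheap}(b) gives $D_\nu(\xi,\zeta)\le2k(1+\sum_im_i)$. Lemma~\ref{lem:spec} gives $D_\nu(\sigma_iv_i,v_i)\le2p_im_i$ for each $i$. Cancelling the catalyst $v_1\boxplus\dots\boxplus v_k$, we obtain
\[
\Phi(f,\nu)\le k+\sum_i(p_i+k)\,m_i\le k+\max_u\sum_i(p_i+k)\|w_{u,i}\|^2 .\qedhere
\]
\end{proof}

\subsection{AND and OR}

\begin{corollary}\label{cor:and}
Let $g_1,\dots,g_n$ be non-constant Boolean functions on separate inputs, and let $p_i=\Phi(g_i)$. Then
\[
\Big|\Phi(g_1\vee g_2)-\sqrt{p_1^2+p_2^2}\Big|\le8,
\qquad
\Big|\Phi(g_1\vee\dots\vee g_n)-\sqrt{p_1^2+\dots+p_n^2}\Big|\le28\sqrt n .
\]
The same bounds hold with $\wedge$ in place of $\vee$.
\end{corollary}

\begin{proof}
For $F=\OR_2$, the matrix $\Gamma$ is a star with edge weights $p_1$ and $p_2$, so $\lambda(F;p)=\sqrt{p_1^2+p_2^2}$. For the upper bound, put $q_i=p_i+2$ and $L=\sqrt{q_1^2+q_2^2}$. Take the one-dimensional vectors
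\[
w_{00,i}=\sqrt{q_i/L},\qquad w_{10,1}=w_{11,1}=\sqrt{L/q_1},\qquad w_{01,2}=\sqrt{L/q_2},
\]
and set the others to zero. They satisfy~\eqref{eq:dual} and show that $\Adv(F;q)\le L\le\sqrt{p_1^2+p_2^2}+2\sqrt2$. Theorem~\ref{thm:comp} with $k=2$ gives the first bound.

Let $E_d$ be the supremum of the left-hand side of the second bound over all lists of at most $2^d$ functions. Then $E_0=0$. Splitting a list in halves, and using the first bound and the triangle inequality in $\mathbb R^2$, gives $E_{d+1}\le\sqrt2E_d+8$. Hence $E_d\le8\cdot2^{d/2}/(\sqrt2-1)$. For $d=\lceil\log n\rceil$ we have $2^d<2n$, and so $E_d\le28\sqrt n$.

Negating a function changes its sign family by a constant factor $-1$, which does not change $\Phi$. The claims for $\wedge$ follow.
\end{proof}

Since a qubit costs at most $2$, this also bounds communication for a single instance. For every non-constant $g$, computing the OR of $n$ copies of $g$ with worst-case error $\epsilon$ takes at least $\frac12\kappa(\epsilon)\sqrt n\,(\QIC(g,0)-29)-\frac32$ qubits.

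\section{Disjointness, IP, and Random Functions}
\label{sec:examples}

We use two zero-error results of Ref.~\cite[Section 9]{LT17}. Let $\nu$ be uniform on $\ZO^n\times\ZO^n$, and let $\IP_n(x,y)=x\cdot y\bmod2$. Then $\QIC(\IP_n,\nu,0)=n$. Also, a uniformly random Boolean function $f$ on this domain satisfies $\QIC(f,\nu,0)\ge n-\sqrt n$ with probability $1-o(1)$.

\subsection{Disjointness}

The function $\DISJ_n$ tests whether two subsets of an $n$-element set are disjoint. Its negation is the OR of $n$ two-bit ANDs.

\begin{theorem}\label{thm:disj}
There is a constant $C>0$ such that $|\Phi(\DISJ_n)-C\sqrt n|\le28$ for all $n\ge1$. Consequently, for all $\epsilon\in[0,1/2]$,
\[
\big|\QIC(\DISJ_n,\epsilon)-\kappa(\epsilon)\,C\sqrt n\big|\le31 .
\]
\end{theorem}

\begin{proof}
Put $a_n=\Phi(\DISJ_n)/\sqrt n$. The function $\DISJ_{mn}$ is the AND of $n$ copies of $\DISJ_m$, so Corollary~\ref{cor:and} gives $|a_{mn}-a_m|\le28/\sqrt m$. Exchanging $m$ and $n$, we get
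\[
|a_m-a_n|\le\frac{28}{\sqrt m}+\frac{28}{\sqrt n}.
\]
Thus $(a_n)$ is a Cauchy sequence. Let $C$ be its limit. Letting $n\to\infty$ gives $|a_m-C|\le28/\sqrt m$, which is the first bound.

To see that $C>0$, let $x,y\in\ZO^r$. Give Alice the set $\{x\}$ and Bob the set $\{x':\IP_r(x',y)=1\}$. This exhibits $\IP_r$ as a restriction of the negation of $\DISJ_{2^r}$. Hence
\[
C\,2^{r/2}+28\ge\Phi(\IP_r)\ge\QIC(\IP_r,0)-1\ge r-1 .
\]
Taking $r=30$ gives $C>0$. The second bound follows from Theorem~\ref{thm:error}.
\end{proof}

The proof uses neither the known protocols for Disjointness nor the known lower bounds for it.

\subsection{Inner Product and Random Functions}

\begin{corollary}\label{cor:ip}
For all $\epsilon\in[0,1/2]$,
\[
\kappa(\epsilon)\,n-3\le\QIC(\IP_n,\nu,\epsilon)\le\kappa(\epsilon)\,n+1 .
\]
With probability $1-o(1)$, a random Boolean function $f$ on $n+n$ bits satisfies, for all $\epsilon\in[0,1/2]$,
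\[
\kappa(\epsilon)\,n-\sqrt n-3\le\QIC(f,\nu,\epsilon)\le\kappa(\epsilon)\,n+1 .
\]
\end{corollary}

\begin{proof}
In both cases the phase cost is at most $n$. The upper bounds follow from Proposition~\ref{prop:upper}. The lower bounds follow from~\eqref{eq:anyprior} and the zero-error results quoted above.
\end{proof}

Two questions remain. The first is the value of $C$, whose classical counterpart is the constant $0.4827\ldots$ of Ref.~\cite{BGPW13}. The second is whether the lower bound of Theorem~\ref{thm:comp} can be raised from spectral sensitivity to the adversary bound. This would give a query-to-communication lifting theorem for sufficiently hard inner functions.

\appendix

\section{Classical Protocols Cannot Always be Made Exact Cheaply}
\label{app:classical}

For comparison with Theorem~\ref{thm:error}, we record a standard rectangle argument. The information cost of a classical protocol is $I(X;T|Y)+I(Y;T|X)$, where the transcript $T$ includes the public coins.

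\begin{proposition}
There are partial Boolean functions on $n+n$ bits whose classical prior-free information complexity is $O(1)$ at error $1/3$ and $\Omega(n)$ at error $0$.
\end{proposition}

\begin{proof}
For a probability vector $(a,b,d)$, let
\[
J(a,b,d)=(a+b)\Big(1-h\Big(\frac b{a+b}\Big)\Big)+(a+d)\Big(1-h\Big(\frac d{a+d}\Big)\Big),
\]
extended by continuity. This function is nonnegative and vanishes only at $a=b=d=1/3$. By compactness, $J(a,b,d)+bd\ge2\tau$ for some constant $\tau>0$.

The problem is to decide whether two subsets of $[n]$ are disjoint, under the promise that otherwise they share at least $\tau n$ elements. Checking $O(1)$ publicly sampled coordinates solves it with error $1/3$.

Now take a zero-error protocol, and let the pairs $(X_i,Y_i)$ be independent and uniform on $\{00,10,01\}$. Append the answer to the transcript. This adds no cost, because the answer is constant under this distribution. Given $T$, let $(a_i,b_i,d_i)$ be the probabilities of $00,10,01$ in coordinate $i$. By independence of the coordinates, the information cost is at least
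\[
\sum_i\big(I(X_i;T|Y_i)+I(Y_i;T|X_i)\big)=\mathbb E_T\sum_iJ(a_i,b_i,d_i).
\]
Draw $(x,y)$ and $(x',y')$ independently given $T$. By the rectangle property, the input $(x,y')$ can also produce $T$, and hence the answer ``disjoint''. So $|x\cap y'|<\tau n$. Taking expectations gives $\sum_ib_id_i<\tau n$. The information cost is therefore at least $2\tau n-\tau n=\tau n$.
\end{proof}

\end{document}
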